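# Height and distribution of the interpolation peak in quantum linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear readout trained on finite-shot measurement frequencies becomes unstable when the number of outcomes matches the number of training states. Lo Monaco et al. proved that the test variance diverges at this quantum peak, and left open the finite-size scaling and the distribution of its height. We determine both under their geometric hypotheses, with no randomness assumed in the measurement or the training states. At a fixed offset $k=n_{\rm out}-n_{\rm tr}$ of either sign, the ridgeless test variance is asymptotically $n_{\rm tr}C_V/\chi^2_{|k|+1}$, where $C_V$ is their peak amplitude. A weak ridge replaces the inverse chi-square variable by a universal law depending on one further parameter. The result holds target by target, and the required number of shots per state drops from order $d^2$ to a power of $\log d$, where $d$ is the Hilbert-space dimension.

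## I. Introduction

In quantum linear regression, a fixed device measures each input state and a classical linear model is fitted to the observed frequencies. Shot noise therefore enters the matrix that the fit inverts. When this matrix is nearly square, its smallest singular values decide the quality of the predictions.

*The quantum peak —* Lo Monaco et al. [1] showed that this produces an error peak at $n_{\rm out}=n_{\rm tr}$, even for an informationally complete measurement and exact labels. With $N\asymp d^2$ shots per state, their Theorem 3 states that the ridgeless test variance tends to infinity in probability. Their Theorem 4 gives the ridge-rounded profile
$$\frac{C_V}{\sqrt{(\gamma-1)^2+4h\eta}},\qquad \gamma=\lim\frac{n_{\rm out}}{n_{\rm tr}},\tag{1}$$
where the dimension tends to infinity before the scaled ridge $\eta$ tends to zero. Neither theorem says how high the peak is. Its scaling and distribution are posed as an open problem in the conclusions of [1].

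*The critical window —* We solve this problem in the window $\gamma-1=O(n_{\rm tr}^{-1})$, $\eta=O(n_{\rm tr}^{-2})$. There the error remains random in the limit. It factorizes into an explicit deterministic amplitude and a random variable whose law does not depend on the apparatus, the training states, or the target. The trace-regularity assumption behind (1) is not needed.

*Earlier work —* Averaged finite-shot errors for $n_{\rm tr}>n_{\rm out}$ are studied in [2], and double descent in related quantum models in [3,4]. For independent centered Gaussian samples, the inverse chi-square law is classical [5,6]. Tao and Vu [7] proved universality of the least singular value for independent entries, and Nguyen and Vu [8] proved Gaussianity of the normal vector. Che and Lopatto [9] treated centered sparse and correlated entries. For a deterministic matrix plus Gaussian noise, Hu, Song and Wu [10] found the expected least singular value up to constants. The local law of [11] allows dependent coordinates, for centered columns with a common covariance and away from the origin. These results do not cover the present problem, in which every column has its own mean and covariance, the counts may be sparse, and the labels are deterministic.

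*Analytical approach —* As in [7], we project a few columns onto the orthogonal complement of the others and apply a central limit theorem. The main difficulty is to control that complement. We expose the training records in random order and follow a restricted inverse that is nearly a martingale. The adjustment of a shift after each step is inspired by the barrier method [12] and by characteristic flows [13]. The remaining Gaussian problem leads to a Bingham measure, which we treat as a conditioned Gaussian, following [14]. Related spherical measures appear in [15].

Section II fixes the model, Section III states the results, and Section IV discusses their limits. The proofs are in the Supplemental Material.

## II. Regression protocol and critical quantities

### A. Measured features and prediction error

Write $m=n_{\rm out}$, $n=n_{\rm tr}$ and $k=m-n$. A POVM $(\mu_a)_{a\le m}$ and states $(\rho_i)_{i\le n}$ on $\mathbb C^d$ give probabilities $p_{ai}=\operatorname{tr}(\mu_a\rho_i)$, which form the columns $p_i$ of a matrix $P$. Measuring each state $N$ times gives independent multinomial frequency vectors $\hat p_i$, the columns of $\hat P$. A target $\mathcal O$ has labels $y_i=\operatorname{tr}(\mathcal O\rho_i)$. The readout is
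$$\hat w=\arg\min_w\Big\{n^{-1}|\hat P^Tw-y|^2+\tau|w|^2\Big\},\qquad \tau=\frac{\eta}{mN},$$
with the minimum-norm solution at $\tau=0$. This is the physical estimator of [1], with no centering and no separate intercept.

*Two costs —* Let $\Sigma_i=\operatorname{diag}p_i-p_ip_i^T$. Bars denote averages over the training list, except that $\bar\Sigma_{\rm te}$ is the single-shot covariance averaged over Haar test states. The test variance and the traceless reconstruction error are
$$V(\mathcal O)=\hat w^T\bar\Sigma_{\rm te}\hat w,\qquad \mathcal G(\mathcal O)=\operatorname{tr}\Big[\Big(\sum_a\hat w_a\mu_a-\mathcal O\Big)_0^2\Big],$$
where the subscript $0$ denotes the traceless part. Define $W_G$ by $w^TW_Gw=\operatorname{tr}[(\sum_aw_a\mu_a)_0^2]$.

*Random targets —* As in [1], a random target is $c_{\mathcal O}I+\mathcal O_0$, with $c_{\mathcal O}$ bounded and $\operatorname{tr}\mathcal O_0^2=1$. The traceless part is uniform on the unit sphere, has independent random signs in an orthonormal basis, or is uniform on a unitary orbit. It is independent of the counts.

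### B. Geometry and the critical inverse

Let $d\to\infty$ with $m\asymp d^2$ and $k\in\mathbb Z$ fixed. Let $\Pi$ project $\mathbb R^m$ onto $\mathbf 1^\perp$. The training frame $\mathcal F$ is the quadratic form $A\mapsto\frac{d(d+1)}n\sum_i(\operatorname{tr}[A(\rho_i-\bar\rho)])^2$ on traceless Hermitian operators. The geometric hypotheses of [1] are, for fixed $c,K>0$:

- (i) $\mathcal F\preceq K$ and $mW_G\preceq K\Pi$;
- (ii) $m\bar\Sigma$ and $m\bar\Sigma_{\rm te}$ lie between $c\Pi$ and $K\Pi$;
- (iii) $\operatorname{tr}\mathcal F\ge cd^2$.

*Critical inverse —* We require a solution of
$$R_*=(NPP^T+\omega_*\bar\Sigma)^{-1},\qquad \operatorname{tr}(\bar\Sigma R_*)=1,\qquad\omega_*\ge cm.\tag{2}$$
At the quantum peak, where $d^2/m\to\kappa<1$, a solution always exists. Indeed, $\operatorname{rank}P\le d^2$, so $\omega\operatorname{tr}[\bar\Sigma(NPP^T+\omega\bar\Sigma)^{-1}]$ lies in $[m-d^2,m]$ for every $\omega>0$. For $\kappa>1$, (2) is the positive-root hypothesis of [1, Theorem 5], whose root is $\zeta_*=\omega_*/n+O(1/m)$.

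*Unresolved part of the labels —* Put $\nu_i=\operatorname{tr}(\Sigma_iR_*)$ and $\theta_i=1-Np_i^TR_*p_i$, and define two quadratic forms,
$$H(y)=\min_w\sum_i\Big[\frac N{\nu_i}(p_i\cdot w-y_i)^2+\theta_i\,w^T\Sigma_iw\Big],\qquad H^0(y)=\min_w\Big[N|P^Tw-y|^2+\omega_*w^T\bar\Sigma w\Big].\tag{3}$$
Both are comparable to $N\sum_i(y_i-\bar y)^2$. The weights in $H$ account for the variation of shot noise among training states. With $\mathbb E_{\mathcal O}$ the average over a random target, set
$$C_V=\frac{\operatorname{tr}(\bar\Sigma_{\rm te}R_*)}n\,\mathbb E_{\mathcal O}H^0(y),\qquad C_G=\frac{\operatorname{tr}(W_GR_*)}n\,\mathbb E_{\mathcal O}H^0(y),\qquad h=\frac{\omega_*\operatorname{tr}(\Pi R_*)}{nm}.$$
Eliminating the constant weight in $H^0$ shows that these are the coefficients of [1, Appendix E], evaluated at finite $d$, up to factors $1+o(1)$.

## III. Quantum peak in the critical window

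### A. Limit law for a fixed target

Let $G_J\in\mathbb R^{J\times(J+k)}$ and $g\in\mathbb R^J$ have independent standard Gaussian entries. For $\lambda\ge0$, put
$$\mathcal A_J=J^{-1}G_JG_J^T\,(G_JG_J^T+\lambda/J)^{-2},\qquad \Xi_k(\lambda)=\lim_{J\to\infty}g^T\mathcal A_Jg,\qquad\bar\Xi_k(\lambda)=\lim_{J\to\infty}\operatorname{tr}\mathcal A_J.$$
At $\lambda=0$ we use the pseudoinverse. The limits are in distribution, and their existence is part of the theorems. At $\lambda=0$, the inverse Wishart law makes $Jg^T\mathcal A_Jg$ a ratio of independent variables $\chi^2_{\min(J,J+k)}/\chi^2_{|k|+1}$. Hence
$$\Xi_k(0)=1/\chi^2_{|k|+1}.$$

**Theorem 1 (Law of the peak).** *There is an absolute constant $A_0$ with the following property. Assume (i), (ii), (2), and*
$$(\log m)^{A_0}\le N\le Kd^2,\qquad h\eta n^2\to\lambda\in[0,\infty).$$
*Let the target be deterministic, with nonconstant labels and $\bar y^2=o(H(y))$. Then $\hat P$ has full rank with probability tending to one. Moreover, there are random variables $Z_d\Rightarrow\Xi_k(\lambda)$ such that, for every deterministic $0\preceq W\preceq K\Pi/m$,*
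$$\frac{\hat w^TW\hat w}{H(y)}=\operatorname{tr}(WR_*)\,Z_d+o_{\mathbb P}(1).$$
*In particular, without ridge,*
$$\frac{V(\mathcal O)}{\operatorname{tr}(\bar\Sigma_{\rm te}R_*)\,H(y)}\Rightarrow\frac1{\chi^2_{|k|+1}}.$$

The condition on $\bar y$ only excludes targets dominated by their constant part.

### B. Random targets and peak amplitudes

**Theorem 2 (Height of the peak).** *Assume (i)–(iii), (2), and the conditions on $N$ and $\eta$ in Theorem 1. Then $nC_V\asymp N$. For a random target,*
$$\frac{V(\mathcal O)}{nC_V}\Rightarrow\Xi_k(\lambda),\qquad \mathcal G(\mathcal O)=\frac{C_G}{C_V}V(\mathcal O)+o_{\mathbb P}(N),\qquad\frac{\mathbb E_{\mathcal O}V(\mathcal O)}{nC_V}\Rightarrow\bar\Xi_k(\lambda).$$
*The last average is conditional on the training record.*

*Median and tails —* At $m=n$ and zero ridge, the median of $V(\mathcal O)$ is $(2.198\ldots+o(1))\,nC_V$. The limit law has tail $\mathbb P(\Xi_0(0)>x)\sim\sqrt{2/(\pi x)}$. A single random factor drives both the test variance and the reconstruction error. For Haar measurements and Haar training states, the theorems apply conditionally, and the closed forms for $C_V$ and $C_G$ in [1] can be inserted.

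*Relation to the rounded profile —* In the window variables, (1) reads $nC_V/\sqrt{k^2+4\lambda}$. Theorem 2 shows that the factor $1/\sqrt{k^2+4\lambda}$ must be replaced by $\Xi_k(\lambda)$, which is finite even at $k=\lambda=0$. Since $|k|\,\Xi_k(0)\to1$ as $|k|\to\infty$, the ridgeless pole is recovered at the edges of the window.

### C. Training-shot dependence

The peak has height of order $N$ throughout the stated range. It therefore diverges already with polylogarithmically many shots, although $C_V\to0$ in that regime.

A logarithmic budget is necessary for the full-rank conclusion of Theorem 1. Suppose $N\le c'\log m$ with $c'$ small. By Lemma A1, each outcome is absent from all records with probability at least $e^{-2Nn\bar p_a}\ge m^{-1/2}$. As noted in [1], these events are pairwise nonpositively correlated. The number of zero rows of $\hat P$ thus tends to infinity in probability.

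## IV. Conclusions and perspectives

We have obtained the scale and the limit law of the interpolation peak, on both sides of the threshold and with weak ridge. The result covers the quantum peak and, under the positive-root hypothesis, the peak below informational completeness.

*Open directions —* The offset $k$ and the parameter $\lambda$ stay bounded in our theorems, and we give no rate of convergence. We do not treat fixed $d$, or the constant-prediction term that [1] adds to $\mathcal G$ in the ideal-test error. The exponent $A_0$ is not optimized. The regime $N\asymp\log m$, in which unobserved outcomes first appear, remains open.

# Supplemental Material

Appendix A collects deterministic estimates. Appendix B exposes all but a polylogarithmic number of training records. Appendix C treats the remaining records and describes the space of exact fits. Appendix D passes from exact fits to least squares and ridge regression.

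## A. Conventions and deterministic estimates

*Notation —* The symbols $\lesssim$ and $\asymp$ hide constants independent of $d$. For matrices they refer to the semidefinite order. We write $X\prec Y$ if $|X|\lesssim(\log m)^aY$ for an absolute exponent $a$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A deterministic $W$ is *admissible* if $0\preceq W\lesssim\Pi/m$.

To *whiten by* $R\succeq0$ means to replace every linear functional $v$ by $R^{1/2}v$ and every quadratic form $A$ by $R^{1/2}AR^{1/2}$, on the range of $R$. Scalar coefficients such as $p_{ai}$ are unchanged.

*Concentration —* Freedman's inequality [16] bounds $\mathbb P(\sup_j|M_j|\ge x)$ by $2\exp[-x^2/(2\sigma^2+2bx/3)]$ for a martingale starting at zero with jumps at most $b$ and total conditional variance at most $\sigma^2$. Its special case, Bernstein's inequality, also holds for sampling without replacement [17].

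Put $\delta_i=p_i-\bar p$, $f_a=e_a-\bar p$ and $F=m^{-1}\sum_af_af_a^T$. Then
$$\Sigma_i=\sum_ap_{ai}f_af_a^T-\delta_i\delta_i^T.\tag{A1}$$

**Lemma A1 (Elementary bounds).** *We have $\bar p_a\asymp1/m$, $F\asymp\Pi/m$ and $\sum_i\delta_i\delta_i^T\lesssim F$. Both $\sum_ip_{ai}^2$ and $\sum_ap_{ai}^2$ are $O(1/m)$. Furthermore,*
$$H^0(y)\asymp N|y-\bar y\mathbf 1|^2,\qquad\nu_i\asymp\theta_i\asymp1,\qquad\sum_i\theta_i=\omega_*-k=\operatorname{tr}H^0/N.$$

*Proof.* Condition (i) gives $\sum_i\delta_i\delta_i^T\lesssim\Pi/m$. The diagonal of (ii) then gives $\bar p_a(1-\bar p_a)\asymp1/m$. Thus every $\bar p_a\gtrsim1/m$, so $1-\bar p_a\gtrsim1$ and $\bar p_a\asymp1/m$. The second-moment bounds follow. For $w\perp\mathbf 1$ we get $m\,w^TFw=|w|^2+m(\bar p\cdot w)^2\asymp|w|^2$.

For every $w$,
$$|y-\bar y\mathbf 1|\le|P^Tw-y|+\Big(\sum_i(\delta_i\cdot w)^2\Big)^{1/2}.$$
Since $N\lesssim m$, we have $N\sum_i\delta_i\delta_i^T\lesssim\omega_*\bar\Sigma$, which proves the lower bound on $H^0$. The choice $w=\bar y\mathbf 1$ proves the upper bound. Now $H^0(e_i)=N\theta_i$ gives $\theta_i\asymp1$, and tracing $R_*R_*^{-1}$ gives $\sum_i(1-\theta_i)+\omega_*=m$. Finally, $\Pi R_*\Pi$ is the inverse on $\mathbf 1^\perp$ of $N\sum_i\delta_i\delta_i^T+\omega_*\bar\Sigma\asymp\Pi$. Hence $\nu_i\asymp\operatorname{tr}\Sigma_i\asymp1$. ∎

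If $\sum_ib_ib_i^T\preceq I$ and $A$ is symmetric, then $(b_i^TAb_i)^2\le|Ab_i|^2$. Summation and duality give
$$\sum_i(b_i^TAb_i)^2\le\|A\|_F^2,\qquad\Big\|\sum_ix_ib_ib_i^T\Big\|_F\le|x|.\tag{A2}$$

**Lemma A2 (Spread of the noise covariances).** *Suppose that, after a whitening, $\|F\|\lesssim1/s$ and $\max_a|f_a|\lesssim1$. Let $\Delta_i=\Sigma_i-\sum_j\pi_j\Sigma_j$, where $\pi$ is a probability vector with $\pi_j\lesssim1/n$. For symmetric $A$ and $x\in\mathbb R^n$,*
$$\frac1m\sum_a(f_a^TAf_a)^2+\sum_{i=1}^n(\operatorname{tr}A\Delta_i)^2\lesssim\frac{\|A\|_F^2}s,\qquad\Big\|\sum_ix_i\Delta_i\Big\|_F\lesssim\frac{|x|}{\sqrt s}.\tag{A3}$$

*Proof.* The first term is at most a constant times $\operatorname{tr}(A^2F)$. By (A1), up to a term independent of $i$,
$$\operatorname{tr}A\Sigma_i=\sum_a(p_{ai}-\bar p_a)f_a^TAf_a-\delta_i^TA\delta_i.$$
The scalar matrix $(p_{ai}-\bar p_a)$ has squared norm $O(1/m)$, so the first part is controlled by the estimate just proved. The second part is controlled by (A2), since $\sum_i\delta_i\delta_i^T\lesssim I/s$. Subtracting the $\pi$-average is a bounded operation on $\ell^2$. The last inequality follows by duality. ∎

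Call positive definite forms $M,M'$ *close* if $M\asymp M'$ and $\|M^{-1/2}M'M^{-1/2}-I\|_F\lesssim1$. Closeness is preserved by inversion and by restriction to subspaces, and hence by Schur complements.

**Lemma A3 (Effect of the weights).** *We have $\sum_i(\nu_i-1)^2\lesssim1$. The two forms in $(w,y)$ minimized in (3) are close on $\mathbb R^m\oplus\mathbf 1^\perp$. In particular, $H\asymp H^0$, $\|H-H^0\|_F\lesssim N$ and $\operatorname{tr}H=(1+o(1))N\omega_*$.*

*Proof.* Whiten by $R_*$ or by the inverse of the second form. In either case $\|F\|\lesssim1/m$ and $|f_a|^2\le m\|F\|\lesssim1$, so Lemma A2 applies with $s=m$ and uniform $\pi$. In the first whitening, $A=I$ gives the bound on $\nu_i$.

In the second whitening, the two forms differ by
$$\sum_i(\nu_i^{-1}-1)b_ib_i^T+\sum_i\theta_i(\Sigma_i-\bar\Sigma)-k\bar\Sigma,$$
where $b_i$ is the functional $\sqrt N(p_i\cdot w-y_i)$ and $\sum_ib_ib_i^T\preceq I$. By (A2) and (A3), this difference has bounded Frobenius norm. The forms are comparable because $\nu_i\asymp\theta_i\asymp1$. The remaining claims follow by minimizing over $w$. ∎

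## B. Exposing the training records

### 1. The restricted inverse

Fix $q$ with $r=k+q\ge1$. Take deterministic label vectors $y^{(1)},\dots,y^{(q)}\in\mathbb R^n$ such that
$$H(y^{(j)},y^{(l)})\to\delta_{jl},\qquad\bar y^{(j)}\to0,\tag{B1}$$
where $H(\cdot,\cdot)$ is the associated bilinear form. Let $\mathbf y_i\in\mathbb R^q$ collect the labels of state $i$. On pairs $(w,t)\in\mathbb R^m\oplus\mathbb R^q$, define the functionals
$$b_i=\sqrt{N/\nu_i}\,(p_i,-\mathbf y_i),\qquad\xi_i=\sqrt{N/\nu_i}\,(\hat p_i-p_i,0),\qquad z_i=b_i+\xi_i.$$
Vectors and matrices on $\mathbb R^m$ are extended by zero. Put
$$C=\frac{\sum_i\theta_i\Sigma_i}{\sum_i\theta_i}\asymp F,\qquad\Delta_i=\Sigma_i-C.$$

For a set $S$ of $s$ unexposed indices, let $\mathcal V_S$ be the common kernel of the $z_i$ with $i\notin S$. Let $R_S$ be the inverse on $\mathcal V_S$ of
$$M_S=\sum_{i\in S}b_ib_i^T+\omega_SC,\qquad\text{with }\omega_S>0\text{ fixed by }\operatorname{tr}(CR_S)=1.$$
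Explicitly, $R_S=U(U^TM_SU)^{-1}U^T$ for any basis $U$ of $\mathcal V_S$. When it exists, $R_S$ is unique by monotonicity in $\omega_S$. It depends only on $S$ and the records outside $S$. With $\ell_i=b_i^TR_Sb_i$,
$$\omega_S=\dim\mathcal V_S-\sum_{i\in S}\ell_i.\tag{B2}$$
Write $R_0=R_{\{1,\dots,n\}}$ and $v_1=(\mathbf 1/m,0)$.

**Lemma B1 (Initial state).** *The matrix $R_0$ exists and its $t$-block tends to $I_q$. Also $v_1^TR_0v_1\to0$, $\operatorname{tr}W(R_0-R_*)\to0$ for admissible $W$, and*
$$\sum_a\big(f_a^T(R_0-R_*)f_a\big)^2+\sum_i(1-b_i^TR_0b_i-\theta_i)^2\lesssim1.$$

*Proof.* Let $R'=(\sum_ib_ib_i^T+\sum_i\theta_i\Sigma_i)^{-1}$. Its $t$-block is the inverse of the Gram matrix in (B1). Whiten by $R'$. The inverse of the same form restricted to $t=0$ becomes a projector of corank $q$. By Lemma A3, $\|R_*-I\|_F\lesssim1$.

We have $\|C\|_F\lesssim m^{-1/2}$. Moreover $\operatorname{tr}(CR_*)$ is a weighted mean of the $\nu_i$, so it equals $1+O(m^{-1/2})$. Hence $\operatorname{tr}C=1+O(m^{-1/2})$. Since $\operatorname{tr}C^2\asymp\|C\|\asymp1/m$, a shift of $\omega$ by $O(\sqrt m)$ restores the normalization. Thus $\|R_0-I\|\lesssim m^{-1/2}$ and $\|R_0-R_*\|_F\lesssim1$.

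The trace estimate follows from $\|W\|_F\lesssim m^{-1/2}$. The displayed bound follows from (A2), (A3), Lemma A3, and $b_i^TR_*b_i=(1-\theta_i)/\nu_i$. Finally,
$$v_1=(\mathbf 1/m-\bar p,0)+\frac1n\sum_i\sqrt{\nu_i/N}\,b_i+(0,\bar{\mathbf y}).$$
The three terms have squared whitened norms $O(1/m)$, $O(1/(nN))$ and $o(1)$. ∎

### 2. One exposure

Set $s_0=\lceil(\log m)^{A_1}\rceil$ and $\varepsilon=s_0^{-1/4}$. Choose the absolute constant $A_1$ so large that every quantity below that is $\prec\varepsilon^{1/16}$ tends to zero. Take $A_0=31A_1$, so that $N\ge s_0^{30}$.

Fix finitely many admissible matrices $W$ and a constant $K'$ with $W\preceq K'C$. Let $\mathcal T$ consist of the $f_a$, the functional $v_1$, the coordinates $t_j$ and their pairwise sums, and the vectors in spectral decompositions $\sum vv^T$ of each $W$ and each $K'C-W$. Thus $|\mathcal T|=O(m)$.

Call $S$ *good* if $\dim\mathcal V_S=s+r$, $R_S$ exists, and
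$$v^TR_Sv\le2v^TR_0v\quad(v\in\mathcal T),\tag{B3}$$
$$\frac1m\sum_a|f_a^T(R_S-R_*)f_a|+\frac1s\sum_{i\in S}|1-\ell_i-\theta_i|\le\varepsilon^{1/4}.\tag{B4}$$
By (B2), a good set has $\omega_S\ge2c_1s$ for a fixed $c_1>0$. Call $S$ *tame* if $\dim\mathcal V_S=s+r$, $R_S$ exists, $\omega_S\ge c_1s$, and (B3) holds with $3$ in place of $2$. Lemma A2 applies after whitening by $R_S$ for any tame $S$.

*Bounds at a good set —* Let $S$ be good with $s\ge s_0$, and whiten by $R_S$. Then
$$\sum_{i\in S}b_ib_i^T+\omega_SC=I,\qquad\operatorname{tr}C=1,\qquad\|C\|\asymp\operatorname{tr}C^2\asymp1/s.$$
The map $\mathcal P(A)=A-C\operatorname{tr}(CA)/\operatorname{tr}C^2$ annihilates $C$, contracts the Frobenius norm, and is bounded in operator norm. For $i\in S$, put
$$T_i=b_ib_i^T+\Sigma_i+I/s,\qquad\beta_i=(1-\ell_i)/\nu_i,\qquad\varepsilon_i=\varepsilon+|\operatorname{tr}\Sigma_i-\nu_i|.$$
Then
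$$\|\Sigma_i\|_F\lesssim s^{-1/2},\quad\operatorname{tr}T_i\lesssim1,\quad\sum_{i\in S}T_i\lesssim I,\quad\frac1s\sum_{i\in S}\varepsilon_i\lesssim\varepsilon,\quad\max_i\varepsilon_i\lesssim\varepsilon^{1/8}.\tag{B5}$$
The first four bounds follow from (A3) and Lemma A3. The last follows from (A1), (B4), $\sum_ap_{ai}^2\lesssim1/m$ and Cauchy–Schwarz.

**Lemma B2 (One step).** *For $i\in S$, there is an event $\Omega_i$ for the record of state $i$, of conditional probability at least $1-m^{-20}$, on which $S\setminus\{i\}$ is tame and $R_{S\setminus\{i\}}=I+X_i$. On this event,*
$$\|X_i-\xi_iu^T-u\xi_i^T\|=o(1)\quad\text{for some vector }u,\qquad|u|+|\xi_i|\lesssim1.\tag{B6}$$
*Set $X_i=0$ outside $\Omega_i$. For $v\in\mathcal T\cup\{b_j:j\in S\}$, with expectations over the record of state $i$,*
$$v^TX_iv\prec\varepsilon_i|v|^2,\qquad\mathbb E(v^TX_iv)^2\prec\varepsilon_i|v|^2\,v^TT_iv,\qquad\mathbb E|X_iv|^2\lesssim v^TT_iv,\tag{B7}$$
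$$\mathbb E\,v^TX_iv+\beta_i\,v^T\mathcal P(\Delta_i)v\prec\varepsilon_i\,v^TT_iv.\tag{B8}$$

*Proof.* *Concentration of the record —* Write $b,\xi,z,\ell$ without the index. We have $\xi=N^{-1/2}\sum_{l\le N}x_l$, where the $x_l$ are independent and centered, have bounded norm, and have covariance $\Sigma_i/\nu_i$ of norm $O(\varepsilon^2)$. Bernstein's inequality gives $v\cdot\xi\prec\varepsilon|v|$ for all the listed $v$.

The variable $|\xi|^2-\mathbb E|\xi|^2$ is the sum of the martingale differences
$$N^{-1}\Big(|x_l|^2-\mathbb E|x_l|^2+2x_l\cdot\sum_{l'<l}x_{l'}\Big).$$
By the bounded-differences inequality, all partial sums of the $x_l$ have norm $\prec\sqrt N$, outside an event of probability $m^{-30}$. Stop the martingale if this bound fails. Its jumps are then $\prec N^{-1/2}$ and its total variance is $\prec\varepsilon^2$. Freedman's inequality yields an event $\Omega_i$ on which the bounds on $v\cdot\xi$ hold and
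$$\varphi:=b\cdot\xi\prec\varepsilon,\qquad\psi:=|\xi|^2-1\prec\varepsilon_i.$$

*Rank-two update —* Define
$$\Gamma=\frac{\psi\,bb^T-(1+\varphi)(\xi b^T+b\xi^T)-(1-\ell)\xi\xi^T}{(1+\varphi)^2+(1-\ell)\psi}.$$
Direct multiplication gives $(I+\Gamma)z=0$ and $(I+\Gamma)(I-bb^T)x=x$ for $x\perp z$. Also $z\ne0$, since $|z|^2=1+\ell+2\varphi+\psi$. Thus $R^+=I+\Gamma$ is the inverse of $I-bb^T$ on the hyperplane $z^\perp$.

*Restoring the normalization —* A bounded shift $\omega_S\to\omega_S+\omega'$ changes this inverse to $R^+-\omega'R^+CR^++O(s^{-2})$. Since $\Gamma$ has bounded norm and rank at most two, the trace against $C$ becomes
$$1+\operatorname{tr}C\Gamma-\omega'\operatorname{tr}C^2+O(s^{-2}).$$
It equals one at some $\omega'=\operatorname{tr}C\Gamma/\operatorname{tr}C^2+O(1/s)=O(1)$. Therefore, in operator norm,
$$X_i=\mathcal P(\Gamma)-\omega'(\Gamma C+C\Gamma+\Gamma C\Gamma)+O(s^{-2}).$$

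*Moments —* Let $\Gamma_0=-(\xi b^T+b\xi^T)-(1-\ell)\xi\xi^T$, and put $D_v=(b\cdot v)^2+(\xi\cdot v)^2+|v|^2/s$. The coefficients of $\Gamma-\Gamma_0$ are $\prec\varepsilon_i$. Also $|\Gamma v|^2\lesssim D_v$, so $|v^T\Gamma Cv|\lesssim s^{-1/2}D_v$. On $\Omega_i$ this gives
$$v^TX_iv-v^T\mathcal P(\Gamma_0)v\prec\varepsilon_iD_v,\qquad|v^TX_iv|+|X_iv|^2\lesssim D_v.$$
Moreover $\|\mathcal P(\Gamma_0)-\Gamma_0\|\lesssim1/s$, $v^T\Gamma_0v\prec\varepsilon|v|^2$, and $\mathbb ED_v\lesssim v^TT_iv$. These estimates prove (B6), (B7) and tameness. Finally, $\mathbb E\mathcal P(\Gamma_0)=-\beta_i\mathcal P(\Delta_i)$. Since $\mathbb E|\xi|^4\lesssim1$, the complement of $\Omega_i$ contributes only $O(m^{-10})$ to this expectation. This proves (B8). ∎

### 3. Exposure in random order

**Proposition B1 (State before the last records).** *Let $S$ be a uniformly random set of size $s_0$, independent of the records. With probability tending to one, $S$ is good and, after whitening by $R_S$,*
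$$\max_{i\in S}\|\Sigma_i/\nu_i-C\|_F\le m^{-1/3}.\tag{B9}$$
*In probability, the $t$-block of $R_S$ tends to $I_q$, $v_1^TR_Sv_1\to0$, and $\operatorname{tr}W(R_S-R_*)\to0$.*

*Proof.* Expose the records in uniformly random order. Let $S_s$ be the unexposed set of size $s$, and let $\mathfrak F_s$ be the information revealed by then. Let $R^{(s)}$ be $R_{S_s}$, frozen at the first set that is not good, or just before the first failure of an event $\Omega_i$. Such a failure has total probability $O(m^{-19})$. All one-step estimates below are made before freezing, in the current whitening. We repeatedly use $\sum_s1/s\lesssim\log m$.

*Averaged bounds —* The main conditional drift in (B8) is $-D_S$, where
$$D_S=\frac1s\sum_{i\in S}\beta_i\mathcal P(\Delta_i),\qquad\|D_S\|_F\lesssim\frac1s$$
by (A3). Thus $m^{-1}\sum_a|f_a^TD_Sf_a|\lesssim s^{-3/2}$. Also $m^{-1}\sum_af_a^TT_if_a\lesssim1/s$. By (B5), (B7) and (B8), the absolute drift and the conditional variance of $f_a^TR^{(s)}f_a$ are both $\prec\varepsilon/s$ on average over $a$. Doob's inequality and Lemma B1 give
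$$\frac1m\sum_a\mathbb E\sup_s|f_a^T(R^{(s)}-R_*)f_a|\prec\varepsilon^{1/2}.$$

For the second term of (B4), let $j$ be the last index in the order, and add $j$ to the filtration. Given $\mathfrak F_s$, the index $j$ is uniform on $S_s$. Given also $j$, the next index is uniform on $S_s\setminus\{j\}$. The main drift of $b_j^TR^{(s)}b_j$ is therefore
$$-\frac1{s-1}\,b_j^T\big(sD_S-\beta_j\mathcal P(\Delta_j)\big)b_j.$$
By (A2) and (A3), its absolute value averages over $j$ to $O(s^{-3/2})$. Also $s^{-1}\sum_jb_j^TT_ib_j\lesssim1/s$. As before, the variable $Y=\sup_s|1-b_j^TR^{(s)}b_j-\theta_j|$ has $\mathbb EY\prec\varepsilon^{1/2}$.

The second term of (B4) is at most the martingale $\mathbb E[Y\mid\mathfrak F_s]$. By the inequalities of Markov and Doob, the frozen process violates (B4) at some time with probability $\prec\varepsilon^{1/4}$.

*The drift has a sign —* Individual probabilities can be as large as $m^{-1/2}$, so we separate the large ones. Put
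$$p_{ai}^>=p_{ai}\mathbf 1\{p_{ai}>K_1\sqrt s/m\},\qquad\Sigma_i^>=\sum_ap_{ai}^>f_af_a^T,\qquad D_S^>=\frac1s\sum_{i\in S}\theta_i\Sigma_i^>\succeq0.$$
Choose $K_1$ so that these vanish for $s>n/2$. By Lemma A1, $\sum_ip_{ai}^>$ and $\sum_ap_{ai}^>$ are $O(s^{-1/2})$.

For each $a$, the numbers $m\theta_i(p_{ai}-p_{ai}^>)$ are $O(\sqrt s)$ and have bounded mean square over $i$. Bernstein's inequality shows that, with probability tending to one, for all $a$ and all $s\ge s_0$,
$$\frac1s\sum_{i\in S_s}\theta_i(p_{ai}-p_{ai}^>)-\frac1n\sum_{i=1}^n\theta_ip_{ai}\prec\frac1{m\sqrt s}.$$
On this event, (A1) gives
$$\Big\|\frac1s\sum_{i\in S}\theta_i\Sigma_i-\bar\theta C-D_S^>\Big\|\prec s^{-3/2}.$$
Since $\operatorname{tr}D_S^>\lesssim s^{-1/2}$, we have $\|\mathcal P(D_S^>)-D_S^>\|\lesssim s^{-3/2}$. By (B4) and Lemma A3, $\sum_{i\in S}(\beta_i-\theta_i)^2\lesssim s\varepsilon^{1/4}$. Combining these facts with (A3) yields
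$$\|D_S-D_S^>\|\prec\varepsilon^{1/8}/s.$$

*Individual bounds —* Normalize $v\in\mathcal T$ by $v^TR_0v=1$. By (B5) and (B7), the martingale part of $v^TR^{(s)}v$ has jumps and total variance $\prec\varepsilon^{1/8}$. Apply Freedman's inequality and a union bound. With probability tending to one, for all $v\in\mathcal T$ and all $s$,
$$v^TR^{(s)}v-1+L_s(v)\prec\varepsilon^{1/16}.\tag{B10}$$
Here $L_s(v)\ge0$ is the sum of the terms $v^TD_S^>v$ over the steps already taken. Hence (B3) is never violated, and the process reaches $s_0$ through good sets with probability tending to one.

*Reversing one step —* Let $i$ be exposed when $s\le n/2$ indices remain, and put $S'=S\setminus\{i\}$. Given $S'$ and all the records, $i$ is uniform on the complement of $S'$. For any nonnegative function $\Psi$ of $S'$, the records and an index,
$$\mathbb E\,\Psi(S',i)\le\frac2n\,\mathbb E\sum_{j=1}^n\Psi(S',j).\tag{B11}$$

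We first use this to bound $L_s(v)$. On $\Omega_i$, the vector $v'=(I+X_i)v$ satisfies
$$v^T\Sigma_i^>v\le2v'^T\Sigma_i^>v'+2\|\Sigma_i^>\|\,|X_iv|^2.$$
Since $\|\Sigma_i^>\|\lesssim s^{-1/2}$, the last term has mean $O(s^{-3/2})$ by (B5) and (B7). In the original coordinates, $v'^T\Sigma_i^>v'=v^TR_{S'}\Sigma_i^>R_{S'}v$. We have $\sum_{j\le n}\Sigma_j^>\lesssim ms^{-1/2}C$, and $v^TR_{S'}CR_{S'}v\lesssim1/s$ for tame $S'$. By (B11), this term also has mean $O(s^{-3/2})$. As $\mathbb P(\Omega_i)\ge1/2$, summing over the steps gives $\mathbb EL_{s_0}(v)\lesssim s_0^{-1/2}$, uniformly in $v$.

Together with (B10), this proves the statement about the $t$-block, by polarization, and the statement about $v_1$. Summing the upper bound in (B10) over the vectors of $W$ gives $\operatorname{tr}WR_S\le\operatorname{tr}WR_0+o(1)$. The same bound for $K'C-W$ gives the reverse inequality, since $\operatorname{tr}CR_S=\operatorname{tr}CR_0=1$.

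*The last covariances agree —* Take one more step from a good set of size $s=s_0$. We have $\mathbb E|\Delta_i\xi_i|^2\lesssim\varepsilon^2\|\Delta_i\|_F^2$. So, with conditional probability at least $1/2$, the event $\Omega_i$ holds and $|\Delta_i\xi_i|\lesssim\varepsilon\|\Delta_i\|_F$. Expanding with (B6) then gives
$$\operatorname{tr}\big[(\Delta_iR_{S'})^2\big]=(1+o(1))\|\Delta_i\|_F^2.$$
For tame $S'$, summing (A3) over an orthonormal basis of symmetric matrices gives $\sum_{j\le n}\operatorname{tr}[(\Delta_jR_{S'})^2]\lesssim s$. By (B11), the sum $\sum_{i\in S}\|\Delta_i\|_F^2$ has mean $O(s^2/n)$ on the event that the process is not frozen. Also $\mathbb E\sum_{i\in S}(\nu_i-1)^2\lesssim s/n$. Markov's inequality proves (B9). ∎

## C. The space of exact fits

### 1. Normal frame of a shifted Gaussian matrix

**Lemma C1 (Gaussian normal frame).** *Fix $r\ge1$ and let $s\to\infty$. Let $B\in\mathbb R^{(s+r)\times s}$ and $\omega\gtrsim s$ be such that $R=(BB^T+\omega)^{-1}$ has trace one. Let $G$ be standard Gaussian, and let $U$ be a uniformly random orthonormal basis of $\ker(B+G)^T$.*

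- *(a) If $L$ is deterministic, has a fixed number of columns, and $L^TRL\to\Sigma$, then the rows of $U^TL$ converge to independent $\mathcal N(0,\Sigma)$ vectors.*
- *(b) If $W\succeq0$ is deterministic with bounded norm, then $U^TWU-\operatorname{tr}(WR)I_r\to0$ in probability.*

*Proof.* *The Bingham measure —* Let $\mu$ be the law on orthonormal $r$-frames with density proportional to $\exp(-\|B^TU\|_F^2/2)$. It is the law of a matrix $X$ with independent $\mathcal N(0,R)$ columns, conditioned on $X^TX=I$. Therefore
$$\int e^{\operatorname{tr}\Theta^TU}\,d\mu=e^{\operatorname{tr}\Theta^TR\Theta/2}\,\frac{\varrho_\Theta(0)}{\varrho_0(0)},$$
where $\varrho_\Theta$ is the density of $\sqrt s\,[(X+R\Theta)^T(X+R\Theta)-I]$.

Diagonalize $R$, with eigenvalues $R_j$, and let $x_j$ be the rows of $R\Theta$. At a symmetric matrix $\Phi$, the Fourier transform of $\varrho_\Theta$ is
$$e^{-\mathrm i\sqrt s\operatorname{tr}\Phi}\prod_j\det(I-2\mathrm i\sqrt sR_j\Phi)^{-1/2}\cdot\exp\Big(\mathrm i\sqrt s\sum_jx_j^T\Phi(I-2\mathrm i\sqrt sR_j\Phi)^{-1}x_j\Big).$$
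The last factor has modulus at most one. It tends to one when $\operatorname{tr}\Theta^TR\Theta$ is bounded, because then $\|R\Theta\|_F^2\lesssim1/s$. The rest of the expression equals $\exp(-s\operatorname{tr}R^2\operatorname{tr}\Phi^2+o(1))$, and $s\operatorname{tr}R^2\asymp1$.

Since $R_j\lesssim1/s$ and $\sum_jR_j=1$, a positive fraction of the $R_j$ exceed $1/(2s)$. The transform is thus bounded by $(1+\|\Phi\|^2/s)^{-c's}$, which has an integrable majorant independent of large $s$. Fourier inversion gives $\varrho_\Theta(0)/\varrho_0(0)\to1$.

Consequently, under $\mu$, the matrix $U^TL$ is asymptotically standard Gaussian, with convergence of all moments, uniformly over $L^TRL=I$. This proves (a) for $\mu$. Write $W=\sum vv^T$. For a fixed unit vector $e$, the uniform convergence of second and fourth moments shows that $e^TU^TWUe$ has mean $\operatorname{tr}WR+o(1)$ and variance $2\operatorname{tr}[(WR)^2]+o(1)=o(1)$. This proves (b) for $\mu$.

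*The volume factor —* The linear Blaschke–Petkantschin formula [18, Theorem 7.2.1] decomposes Lebesgue measure on $s$-tuples in $\mathbb R^{s+r}$. Up to a constant, their span is uniform, and inside the span the tuple has Lebesgue density $\operatorname{Vol}^r$, where $\operatorname{Vol}$ is the volume it spans.

Let $\mathbb P_j$ be the law of $U$ after weighting $Y=B+G$ by $\operatorname{Vol}(Y)^j$. If $Y'$ has normal frame $U'$, its projection onto $U^\perp$ has volume $\operatorname{Vol}(Y')\,|\det U^TU'|$. The formula therefore gives
$$\frac{d\mathbb P_j}{d\mu}(U)\propto\int|\det U^TU'|^{r+j}\,d\mathbb P_{r+j}(U').\tag{C1}$$
Put $\tilde U'=U'(U'^TRU')^{-1/2}$. By (C1), $\mathbb P_j$ is a mixture of probability measures proportional to $|\det U^T\tilde U'|^{r+j}d\mu$. By the convergence of moments, their densities are uniformly bounded in $L^2(\mu)$. Events of vanishing $\mu$-probability thus have vanishing $\mathbb P_j$-probability for each fixed $j$. Taking $j=0$ proves (b).

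*The factor decouples —* For $j=0$, the mixing law of $U'$ has density relative to $\mathbb P_r$ proportional to a function comparable to $\det(sU'^TRU')^{r/2}$. This function is bounded above. By (b) with $W=sR$, it is bounded below with $\mathbb P_r$-probability tending to one. The mixing density is therefore bounded.

Under $\mu$, and hence under the mixing law, $U'^TRU'\gtrsim I/s$ with probability tending to one. Likewise $\|U'^TRL\|\le s^{-3/4}$, because $\|L^TR^3L\|\lesssim s^{-2}$. Thus $\tilde U'^TRL\to0$. For such $U'$, the matrices $U^TL$ and $U^T\tilde U'$ are asymptotically independent under $\mu$. Weighting by the uniformly integrable function $|\det U^T\tilde U'|^r$ does not change the limit of $U^TL$. This proves (a). ∎

### 2. Transfer to the multinomial records

**Proposition C1 (Exact fits).** *Assume (B1) and $r=k+q\ge1$. With probability tending to one, the space*
$$\mathcal V_\emptyset=\Big\{(w,t):\hat P^Tw=\sum_jt_jy^{(j)}\Big\}$$
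*has dimension $r$. It has a randomized basis, with $w$-components $U\in\mathbb R^{m\times r}$ and $t$-components $\Lambda\in\mathbb R^{q\times r}$, such that $\Lambda$ converges to a standard Gaussian matrix and, for any finite list of admissible $W$,*
$$U^TWU=\operatorname{tr}(WR_*)I_r+o_{\mathbb P}(1),\qquad U^TU=\operatorname{tr}(\Pi R_*)\,(I_r+o_{\mathbb P}(1)).$$

*Proof.* Include $\Pi/m$ among the matrices $W$. Condition on the set $S$ of Proposition B1 and on the records outside it. Put $s=s_0$ and whiten by $R_S$. Let $B$ and $Z$ have columns $b_i$ and $z_i$ for $i\in S$. Then $\mathcal V_\emptyset=\ker Z^T$.

The form $C$ is positive definite on $\mathcal V_S$ with probability tending to one. Indeed, a null vector would give a linear relation among $\mathbf 1,y^{(1)},\dots,y^{(q)}$ outside $S$. By (B1), these vectors are linearly independent on some set of $q+1$ indices. That set meets $S$ with probability $O(s/n)$.

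*Gaussian coupling —* Zhai's theorem [19] concerns $N$ independent, identically distributed, centered vectors in $\mathbb R^p$ of norm at most $\beta$. It bounds the quadratic Wasserstein distance between their normalized sum and the Gaussian of equal covariance by $5\sqrt p\,\beta(1+\log N)/\sqrt N$. Apply it to each $\xi_i$.

Next use (B9) and the Powers–Størmer inequality $\|A^{1/2}-A'^{1/2}\|_F^2\le\operatorname{tr}|A-A'|$, valid for $A,A'\succeq0$ [20]. Since $N\ge s^{30}$, we obtain a coupling of $Z$ with $Y=B+C^{1/2}G$, where $G$ is standard Gaussian, such that $\|Z-Y\|\le s^{-9}$ with probability tending to one.

*Stability of the kernel —* We claim that the smallest singular value of $Y$ is $\gtrsim s^{-5}$ with probability tending to one. Since $BB^T+\omega_SC=I$, we may rotate so that row $j\le s$ of $Y$ is $\alpha_je_j^T+\gamma_jg_j^T$. Here $\alpha_j,\gamma_j\ge0$, $\alpha_j^2+\omega_S\gamma_j^2=1$, and the $g_j$ are independent standard Gaussian vectors. Keep only these $s$ rows.

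With probability tending to one, $\|G\|\lesssim\sqrt s$, so $\|Y\|\lesssim1$ and the principal block on $\{j:\gamma_j<s^{-3}\}$ is $I+o(1)$. Its Schur complement is $\operatorname{diag}(\gamma_j)(G'+A)$, where all $\gamma_j\ge s^{-3}$, $G'$ is standard Gaussian, and $A$ is independent of $G'$. Except with total probability $O(s^{-1/2})$, each row of $G'+A$ is at distance at least $s^{-3/2}$ from the span of the others. Then $\|(G'+A)^{-1}\|_F\le s^2$, and the claim follows.

Let $u\in\ker Y^T$ have $u^TCu=1$. Then $|u|^2=|G^TC^{1/2}u|^2+\omega_S\lesssim s$. It follows that $Z$ has rank $s$ and that $u$ is within $O(s^{-3})$ of $\ker Z^T$.

*Conclusion —* In coordinates where $C=I$, Lemma C1 applies to $Y$ with $R=R_S$. Take for $L$ the functionals $t_1,\dots,t_q,v_1$. By Proposition B1, their Gram matrix tends to $\operatorname{diag}(I_q,0)$. Projecting the resulting frame onto $\ker Z^T$, in the $R_S$-whitening, changes all the quantities in question by $o(1)$. The formula for $U^TU$ follows from $|w|^2/m=w^T\Pi w/m+(\mathbf 1\cdot w/m)^2$ and $\operatorname{tr}\Pi R_*\asymp m$. ∎

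## D. Least squares and ridge regression

Proposition C1 describes only exact fits. To allow a residual, we add auxiliary Gaussian label vectors and let the residual lie in their span.

**Theorem D1 (Several targets).** *Assume the hypotheses of Theorem 1 on the geometry, $N$ and $\eta$. Fix $q\ge1$ and labels satisfying (B1), and let the columns of $\hat{\mathbf w}\in\mathbb R^{m\times q}$ be their readouts. Then $\hat P$ has full rank with probability tending to one, and*
$$\mathbf Z_d:=\hat{\mathbf w}^T\bar\Sigma\hat{\mathbf w}\ \Rightarrow\ \lim_{J\to\infty}\mathbf g^T\mathcal A_J\mathbf g,\qquad\hat{\mathbf w}^TW\hat{\mathbf w}=\operatorname{tr}(WR_*)\mathbf Z_d+o_{\mathbb P}(1)$$
*for every admissible $W$. Here $\mathbf g\in\mathbb R^{J\times q}$ is standard Gaussian and independent of $\mathcal A_J$, and the limit in $J$ exists in distribution.*

*Proof.* *Auxiliary labels —* Fix $J>|k|$ and put $\sigma^2=1/\operatorname{tr}H$. Let $G\in\mathbb R^{n\times J}$ have independent $\mathcal N(0,\sigma^2)$ entries, independent of the records. Since $\|H\|/\operatorname{tr}H\lesssim1/m$, the $q$ labels together with the columns of $G$ satisfy (B1) in probability. Proposition C1 applies conditionally on $G$, with $r=k+q+J$. As $\Lambda$ has full rank with probability tending to one, $\dim\ker\hat P^T=\max(k,0)$. So $\hat P$ has full rank.

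For each original label $y$, let $w^J$ solve
$$\min\Big\{|w|^2+\frac{J\sigma^2}{n\tau}|t|^2:\ \hat P^Tw=y+Gt\Big\}.\tag{D1}$$
When $\tau=0$, minimize $|t|$ first and $|w|$ second. Let $t_0$ be the feasible $t$ of least norm.

*Law of the auxiliary fit —* Adjust the basis of Proposition C1 by a matrix $I+o_{\mathbb P}(1)$ so that $U^TU=\operatorname{tr}(\Pi R_*)I$ exactly. Split $\Lambda$ into its first $q$ rows $\Lambda_1$ and its last $J$ rows $\Lambda_2$. For label $j$, write $w=Ux$. Problem (D1) becomes
$$\min\{|x|^2+(J/\lambda_d)|\Lambda_2x|^2:\ \Lambda_1x=e_j\},\qquad\lambda_d=n\tau\operatorname{tr}H\operatorname{tr}(\Pi R_*).$$
By Lemma A3, $\lambda_d=(1+o(1))h\eta n^2\to\lambda$.

In the Gaussian limit, rotate so that $\Lambda_1=(L,0)$ with $L=(\Lambda_1\Lambda_1^T)^{1/2}$, and write $\Lambda_2=(-\mathbf g,G_J)$. The problem is then ridge regression of $\mathbf gL^{-1}e_j$ on $G_J$ with penalty $\lambda/J$. Its solution is continuous in the matrices and in $\lambda\ge0$ wherever $L$ and $G_J$ have full rank. Hence the $\bar\Sigma$-Gram matrix of the $w^J$ converges, as $d\to\infty$, to
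$$\mathbf Z^J=L^{-1}(I+J\,\mathbf g^T\mathcal A_J\mathbf g)L^{-1}.$$
Their $W$-Gram matrix is $\operatorname{tr}(WR_*)$ times their $\bar\Sigma$-Gram matrix, up to $o_{\mathbb P}(1)$.

As $J\to\infty$, $L^2/J\to I$. The matrices $\mathbf g^T\mathcal A_J\mathbf g$ are tight, being dominated by their values at $\lambda=0$. Thus $\mathbf Z^J-\mathbf g^T\mathcal A_J\mathbf g\to0$ in probability. The limit of $t_0$ is a least-squares residual in a space of dimension at most $|k|$, so its norm is $O_{\mathbb P}(J^{-1/2})$.

*Comparison with the readout —* Let $Q=(\hat P^T)^+$, and let $\mathcal K$ be an orthonormal basis of $\ker\hat P$. A vector $t$ is feasible exactly when $\mathcal K^T(y+Gt)=0$. Let $G_1$ be $G$ multiplied by an orthonormal basis of $\ker(\mathcal K^TG)$, which has dimension at least $J-|k|$. Solving the two minimizations gives
$$\hat w=(I+n\tau QQ^T)^{-1}Qy,\qquad w^J=(I+n\tau\mathcal S)^{-1}Q(y+Gt_0),\qquad\mathcal S=\frac{QG_1G_1^TQ^T}{J\sigma^2}.$$
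Therefore
$$|w^J-\hat w|\le|QGt_0|+n\tau\,\|\mathcal S-QQ^T\|\,|Qy|.\tag{D2}$$
Given $\hat P$, the matrices $QG$ and $\mathcal K^TG$ are independent, since $Q\mathcal K=0$. Conditionally on $\hat P$ and $\mathcal K^TG$,
$$\mathbb E|QGt_0|^2=\sigma^2\|Q\|_F^2|t_0|^2,\qquad\mathbb E\|\mathcal S-QQ^T\|_F^2\lesssim\|Q\|_F^4/J.\tag{D3}$$

*Tightness of the pseudoinverse —* Put $\zeta=\sigma^2\|Q\|_F^2/m$. Apply the construction with $\tau=0$, $J=|k|+1$, and with $y$ a further independent $\mathcal N(0,\sigma^2I)$ vector. We have shown that $|w^J|^2/m$ is tight. Given $\hat P$, $\mathcal K^Ty$ and $\mathcal K^TG$, the vector $w^J/\sqrt m$ is centered Gaussian with mean squared norm $(1+|t_0|^2)\zeta$. Every nonzero centered Gaussian vector $X$ satisfies $\mathbb P(|X|^2\le\delta\,\mathbb E|X|^2)\le\sqrt{e\delta}$. Hence $\zeta$ is tight.

For an original label, the same choice of $\tau$ and $J$ gives $Qy=w^J-QGt_0$, so $|Qy|^2/m$ is tight. For the actual penalty, $n\tau\|Q\|_F^2\asymp\lambda_d\zeta$ is tight as well.

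*Removing the auxiliary labels —* By (D2) and (D3), for every $\delta>0$,
$$\lim_{J\to\infty}\limsup_{d\to\infty}\ \mathbb P\big(|w^J-\hat w|^2>\delta m\big)=0.$$
Also $|\hat w|^2/m\le|Qy|^2/m$ is tight, and admissible matrices have norm $O(1/m)$. The Gram matrices of the $w^J$ therefore approximate those of the readouts in the same double limit. It follows that the laws of $\mathbf Z^J$ are Cauchy in the Prokhorov metric and that $\mathbf Z_d$ converges to their limit. The statement for $W$ passes to the readouts in the same way. ∎

*Proof of Theorem 1.* Apply Theorem D1 with $q=1$ to $y/\sqrt{H(y)}$. ∎

*Proof of Theorem 2.* *A single random target —* Let $v$ be the unit coordinate vector of $\mathcal O_0$. Then
$$|y-\bar y\mathbf 1|^2=\frac n{d(d+1)}\,v^T\mathcal Fv.$$
By (i), (iii) and Lemmas A1 and A3, $H(y)=v^TAv$ for a matrix $A$ with $\|A\|\lesssim N$ and $\operatorname{tr}A\asymp Nd^2$.

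Lemmas D8 and D9 of [1] state that, for all three target laws, $\mathbb E\,vv^T=I/(d^2-1)$ and $\operatorname{Var}(v^TAv)\lesssim d^{-3}\operatorname{tr}A^2$. Thus $H(y)/\mathbb E_{\mathcal O}H(y)\to1$ in probability. The covariance of $y-\bar y\mathbf 1$ has Frobenius norm $O(1/d)$. By Lemma A3,
$$\mathbb E_{\mathcal O}H(y)=\mathbb E_{\mathcal O}H^0(y)+O(N/d)\asymp N.$$
Since $\operatorname{tr}(\bar\Sigma_{\rm te}R_*)\asymp1$, this gives $nC_V\asymp N$.

The mean $\bar y$ is bounded, so Theorem 1 applies conditionally on the target and gives the law of $V(\mathcal O)$. The square roots of $\mathcal G(\mathcal O)$ and $\hat w^TW_G\hat w$ differ by at most one. Theorem 1 with $W=W_G$ then gives the claim for $\mathcal G$.

*The target average —* The readout for the identity is a contraction applied to $\mathbf 1$, so $V(I)=O(1)$. Its cross term with $\mathcal O_0$ averages to zero. The traceless average is the same for all three laws, so we may take traceless spherical targets.

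Draw $q$ independent targets $\mathcal O_j$. Their labels, divided by $(\mathbb E_{\mathcal O}H(y))^{1/2}$, satisfy (B1) in probability. Theorem D1 gives
$$\frac1{q\,nC_V}\sum_{j\le q}V(\mathcal O_j)\Rightarrow\lim_{J\to\infty}\frac1q\operatorname{tr}(\mathbf g^T\mathcal A_J\mathbf g).$$
A positive semidefinite quadratic form in a spherical or Gaussian vector has variance at most twice its squared mean. Conditionally on the record, the left side is therefore $\mathbb E_{\mathcal O}V(\mathcal O)/(nC_V)$ times $1+O_{\mathbb P}(q^{-1/2})$. Likewise, $q^{-1}\operatorname{tr}(\mathbf g^T\mathcal A_J\mathbf g)=\operatorname{tr}\mathcal A_J\,(1+O_{\mathbb P}(q^{-1/2}))$. Both estimates are uniform in $d$ and $J$. They imply that $\mathbb E_{\mathcal O}V(\mathcal O)/(nC_V)$ and $\operatorname{tr}\mathcal A_J$ are tight. Letting $q\to\infty$ shows that they converge in distribution to a common limit. ∎
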